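\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\Q{\mathcal{Q}}
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}

\begin{document}

\title[]{Marginals of Gaussian Chain Graphs: A Finiteness Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A chain graph with $n$ observed nodes may have any number of hidden nodes. We ask whether finitely or infinitely many Gaussian models over the observed nodes arise in this way, two models being identified when they have the same closure. The answer depends on the interpretation of the graph. For AMP and LWF chain graphs, and in particular for Markov networks, there are finitely many models for every $n$. Hence, a bounded number of hidden nodes accounts for all their equality and inequality constraints. The proof rests on the theory of graph minors.

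For multivariate regression chain graphs, and thus for marginal AMP chain graphs, there are infinitely many models already when $n=3$. No family with finitely many graphs over each set of nodes can represent them. This is due to inequalities alone: the marginals of these graphs satisfy only finitely many different systems of polynomial equalities.
\end{abstract}

\maketitle

\section{Introduction}

Chain graphs (CGs) admit several interpretations. The best known are the Lauritzen--Wermuth--Frydenberg (LWF) one \cite{LW}, the Andersson--Madigan--Perlman (AMP) one \cite{AMP}, and the multivariate regression (MVR) one \cite{CW}. Pe\~na \cite{Pena} merged the last two into marginal AMP (MAMP) CGs. In search of parsimonious models under marginalization, he added an explicit error node for each variable and showed that the resulting family is closed under marginalization.

That result leaves two things to be desired. It preserves the independencies of the marginal model, but not its set of distributions. It also keeps the error node of every variable that is eliminated, so the size of the representation is not bounded by the number of observed variables. In this paper, we determine when a representation without these shortcomings can exist for Gaussian distributions. It can for AMP and LWF CGs: up to closure, they have finitely many marginal models over $n$ variables, however large their hidden part is. It cannot for MVR and MAMP CGs, even over three variables.

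Section \ref{sec:pre} fixes the notation. Section \ref{sec:mn} contains the central reduction, which concerns hidden Markov networks. Section \ref{sec:amp} combines it with Pe\~na's error nodes to obtain finiteness for AMP and LWF CGs. Section \ref{sec:mamp} treats bidirected edges. Section \ref{sec:dis} compares the results with earlier work. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:pre}

All graphs are finite and simple, and $V$ denotes the set of nodes. A \emph{component} of a graph is a connected component of its undirected part. An AMP or LWF CG has directed and undirected edges and no semidirected cycle. Its components can therefore be ordered so that every arrow points from an earlier component to a later one. A Markov network is a CG without arrows. A MAMP CG may also have bidirected edges, subject to three constraints \cite{Pena}:
\begin{itemize}
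\item[C1.] There is no semidirected cycle.
\item[C2.] No bidirected edge joins two nodes of the same component.
\item[C3.] If $v$ is an end of a bidirected edge and $u-v-u'$ with $u\ne u'$, then $u-u'$.
\end{itemize}
An MVR CG is a MAMP CG without undirected edges.

A symmetric matrix $\Theta$ \emph{fits} a graph if $\Theta_{uv}=0$ whenever $u\neq v$ and $u-v$ is not an edge. Throughout, $\Gamma$ is a real matrix with $\Gamma_{vu}=0$ unless $u\to v$ is an edge. The Gaussian models have the following standard parameterizations \cite{LW,AMP,Pena}.
\begin{itemize}
\item LWF: $X=\Lambda\Gamma X+\eta$ with $\eta\sim\mathcal N(0,\Lambda)$, where $\Theta=\Lambda^{-1}$ is positive definite and fits the graph.
\item AMP: $X=\Gamma X+\epsilon$ with $\epsilon\sim\mathcal N(0,\Lambda)$, where $\Lambda$ is as above.
\item MAMP and MVR: $X=\Gamma X+\epsilon$ with $\epsilon\sim\mathcal N(0,\Lambda)$. Here $\Lambda$ is positive definite, $(\Lambda_{KK})^{-1}$ fits $K$ for each component $K$, and $\Lambda_{uv}=0$ for $u$ and $v$ in different components unless $u\leftrightarrow v$.
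\end{itemize}

Every CG comes with a set $O=\{1,\ldots,n\}\subseteq V$ of observed nodes. The other nodes are hidden. The \emph{marginal model} $\M(G)$ is the Euclidean closure of the set of covariance matrices of $X_O$. Closure retains inequality constraints as well as equalities. It loses nothing that a test on a finite sample can detect, because the power of such a test is continuous on the positive definite matrices.

\section{Marginals of Markov Networks}\label{sec:mn}

A component of a CG can interact with the rest of the graph through any number of its nodes. We therefore need more than a statement about Markov networks with few observed nodes.

A \emph{labelled graph} $U$ is an undirected graph in which each node $v$ carries a subspace $L_v$ of a fixed Euclidean space. Write $L(R)=\sum_{v\in R}L_v$ for $R\subseteq V$. The \emph{rank} of $U$ is $\dim L(V)$. Let $\Q(U)$ be the closure of the set of matrices
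\[
T\Theta^{-1}T^\top ,
\]
where $\Theta$ is positive definite and fits $U$, and the column $t_v$ of $T$ lies in $L_v$. These are the covariance matrices of $\sum_v t_vX_v$, where $X$ is a regular Gaussian vector that is Markovian with respect to $U$. For the empty graph, $\Q(U)=\{0\}$.

A \emph{minor} of $U$ is obtained by deleting nodes, deleting edges and contracting edges. When $u-v$ is contracted, the new node receives the label $L_u+L_v$.

\begin{theorem}\label{the:labelled}
There is a nondecreasing function $f$ such that, for every labelled graph $U$ of rank at most $k$, the set $\Q(U)$ is the union of the sets $\Q(U')$ over the minors $U'$ of $U$ with at most $f(k)$ nodes.
\end{theorem}

Label the observed nodes of a Markov network $G$ with the coordinate axes of $\R^n$, and the hidden nodes with $\{0\}$. Then $\Q(G)=\M(G)$, and all labels in all minors are coordinate subspaces. This gives the following.

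\begin{corollary}
For every $n$, Markov networks have finitely many marginal models over $n$ nodes.
\end{corollary}

The next example shows the mechanism behind the theorem.

\begin{example}\label{exa:triangle}
The quadratic form $s(x_3-x_1-tx_2)^2$ fits a triangle. As $s\to\infty$, it enforces $x_3=x_1+tx_2$. A sequence of triangles can thus perform Gaussian elimination on a vector carried along disjoint paths. We show that a long enough sequence reproduces every covariance matrix that its labels permit. We also show that a large graph of small rank either has a region containing such a sequence, or falls into many pieces when a few nodes are removed. In both cases, part of the graph is redundant.
\end{example}

\section{Marginals of AMP and LWF CGs}\label{sec:amp}

\subsection{CGs with Deterministic Components}

A \emph{marked CG} is an LWF CG in which every component is declared \emph{noisy} or \emph{deterministic}. Its parameters are those of the LWF CG, and
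\begin{equation}\label{eq:marked}
X=\Lambda\Gamma X+\eta .
\end{equation}
The subvectors $\eta_K$ are independent, with $\eta_K\sim\mathcal N(0,\Lambda_{KK})$ if the component $K$ is noisy and $\eta_K=0$ otherwise. The marginal model is defined as before.

LWF CGs are the marked CGs whose components are all noisy. AMP CGs are covered by the error construction of \cite[Section 3]{Pena}. Give each node $v$ a new parent $\epsilon^v$, and move each edge $u-v$ to $\epsilon^u-\epsilon^v$. Declare the new components noisy and the original nodes deterministic. If the coefficients of the arrows $\epsilon^v\to v$ are nonzero, rescaling the errors yields the AMP equations. Such coefficients are dense, so the marginal model is unchanged.

\subsection{Finitely Many Marginal Models}

\begin{theorem}\label{the:marked}
There is a function $F$ such that the marginal model of every marked CG with $n$ observed nodes is a union of marginal models of marked CGs with at most $F(n)$ nodes.
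\end{theorem}

Our main positive result follows.

\begin{corollary}\label{cor:finite}
For every $n$, the following hold.
\begin{enumerate}
\item AMP and LWF CGs have finitely many marginal models over $n$ nodes.
\item There is $N(n)$ such that every AMP CG, LWF CG or Markov network with $n$ observed nodes has the same marginal model as a graph of the same kind with at most $N(n)$ nodes.
\item There is one finite set of polynomials whose signs at a matrix determine its membership in each of these models.
\end{enumerate}
\end{corollary}

The number of hidden nodes needed is at least exponential in $n$, as the cones studied by Drton and Yu \cite{DY} show.

\begin{example}
Let $n\geq4$, and let $\mathcal S$ be a family of subsets of $O$ of size $\lfloor n/2\rfloor$. For each $S\in\mathcal S$, add $n$ hidden nodes whose children are the nodes in $S$. The marginal model of the resulting directed and acyclic graph consists of the sums of positive semidefinite matrices supported on singletons or on members of $\mathcal S$. A positive semidefinite matrix of rank one whose support has size $\lfloor n/2\rfloor$ belongs to it exactly when that support is in $\mathcal S$. Different families thus give different models. There are at most $2^{N^2}$ CGs with at most $N$ numbered nodes, so $N(n)^2\geq\binom{n}{\lfloor n/2\rfloor}$.
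\end{example}

\section{Marginals of MVR and MAMP CGs}\label{sec:mamp}

Let $\widehat G$ be the AMP CG that results from a MAMP CG $G$ when each edge $u\leftrightarrow v$ is replaced with a new hidden parent of $u$ and $v$. The two graphs have the same separations over $V$ \cite[Section 4]{Pena}. One might therefore expect Corollary \ref{cor:finite} to hold for MAMP CGs. It does not.

For odd $m$, let $G_m$ be the MVR CG with observed nodes $1,2,3$, a hidden cycle
\[
v_1\leftrightarrow v_2\leftrightarrow\cdots\leftrightarrow v_{3m}\leftrightarrow v_1,
\]
and an arrow from each $v_j$ to the observed node congruent to $j$ modulo 3.

\begin{theorem}\label{the:infinite}
Let $\rho\geq0$. The $3\times3$ matrix with unit diagonal and all other entries equal to $\rho$ lies in $\M(G_m)$ if and only if
\[
\rho\leq\frac{1}{2\cos(\pi/(3m))}.
\]
In particular, the models $\M(G_1),\M(G_3),\M(G_5),\ldots$ are pairwise distinct.
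\end{theorem}

\begin{corollary}
No family with finitely many members over three nodes represents the marginal models of all MVR CGs, or of all MAMP CGs. For all but finitely many odd $m$, $\M(G_m)$ is not the marginal model of any AMP or LWF CG.
\end{corollary}

The graphs $G_m$ are ancestral, so the first statement also applies to the Gaussian ancestral graph models of Richardson and Spirtes \cite{RS}. It applies as well to the CGs of type III in Drton's classification \cite{Drton}. These agree with MVR CGs when, as in $G_m$, every node with a parent is incident only with arrows. Hence all four types are settled: types I and II (LWF and AMP) have finitely many marginal models, and types III and IV (MVR) have infinitely many.

Equality constraints behave better.

\begin{theorem}\label{the:algebraic}
For every MAMP CG $G$, the same polynomials vanish on $\M(G)$ and on $\M(\widehat G)$. Consequently, for every $n$, the marginal models of MAMP CGs over $n$ nodes have finitely many vanishing ideals.
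\end{theorem}

Thus, a MAMP CG is the marginal of an AMP CG as regards its independencies and all its polynomial equalities, but in general not as regards its distributions.

\section{Discussion}\label{sec:dis}

Most work on marginalization concerns independence models. This includes ancestral graphs \cite{RS}, their counterparts for LWF CGs \cite{Sadeghi}, and error MAMP CGs \cite{Pena}. Gaussian marginals also satisfy rank constraints \cite{STD}, other polynomial equalities, and inequalities. Our results account for all of these. Theorem \ref{the:algebraic} concerns the algebraic equivalence of van Ommen and Mooij \cite{vOM}.

The closest published finiteness theorem that we know is due to Evans \cite{Evans}. He shows that Bayesian networks with unrestricted hidden variables have finitely many marginal models over a given set of nodes. His reductions merge hidden variables into larger ones, which is not possible when they are scalar and Gaussian. Saremi \cite{Saremi} makes this point and works with an infinite family of graphs instead. For undirected graphs, a precedent is the classification of resistor networks drawn in a disk with their terminals on the boundary \cite{CGV,CIM}. Theorem \ref{the:labelled} concerns matrices without sign restrictions, and assumes neither planarity nor a bound on the number of terminals.

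Several of our tools come from elsewhere. Contracting an edge by letting its coupling diverge is familiar from the work of Colin de Verdi\`ere \cite{CdV}. Carath\'eodory's theorem was used in \cite{RGW} to bound the state spaces of hidden variables. Shrinking a large region with a small boundary is standard in graph algorithms \cite{BFL}. The difference between bidirected edges and hidden parents is studied in \cite{DY}. There, a triangle of hidden parents is shown to allow a common correlation of at most $1/2$, whereas a bidirected triangle allows values up to 1. The bounds in Theorem \ref{the:infinite} decrease from the latter value to the former.

Three questions remain. First, our bounds on $f$ and $F$ are very large, and we give no explicit bound on $N$. Second, we do not know whether Corollary \ref{cor:finite} holds without taking closures. Third, we have not treated conditioning on an unbounded number of selection nodes. The selection nodes of \cite{Pena} add positive semidefinite terms on single edges, and the form in Example \ref{exa:triangle} is not a sum of such terms when $t\ne0$. That case therefore calls for a different argument.

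\section*{Appendix: Proofs}

We begin with three elementary lemmas.

\begin{lemma}\label{lem:hard}
Let $h_1,\ldots,h_p\in\R^V$ each be supported on a complete set of an undirected graph $U$. Let the columns of $E$ be a basis of $H=\{x:h_i^\top x=0\text{ for all }i\}$. Suppose that $\Theta$ fits $U$ and $E^\top\Theta E$ is positive definite. Then $E(E^\top\Theta E)^{-1}E^\top$ is a limit of inverses of positive definite matrices that fit $U$.
\end{lemma}

\begin{proof}
The matrix $\Theta_s=\Theta+s\sum_ih_ih_i^\top$ fits $U$. In the decomposition $H\oplus H^\perp$, only its second diagonal block depends on $s$, and the least eigenvalue of that block tends to infinity. The Schur complement formula shows that $\Theta_s$ is eventually positive definite and that $\Theta_s^{-1}$ has the stated limit.
\end{proof}

Apply the lemma to the single constraint $x_u=x_v$, with $E$ the matrix that duplicates a coordinate. Every matrix that fits the graph with $u-v$ contracted equals $E^\top\Theta E$ for some $\Theta$ that fits $U$. Deletions amount to setting parameters to zero. Therefore,
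\begin{equation}\label{eq:minor}
\Q(U')\subseteq\Q(U)\quad\text{for every minor $U'$ of $U$.}
\end{equation}

Let $J$ be a directed graph on $\{1,\ldots,r\}$. Let $\A(J)$ be the set of $r\times r$ matrices $Y$ such that $Y_{ba}=0$ unless $a=b$ or $J$ has a directed path from $a$ to $b$. This is an algebra with identity, so it contains the inverses of its invertible members. A \emph{move} is a diagonal matrix, or a matrix $I+te_be_a^\top$ with $a\to b$ in $J$.

\begin{lemma}\label{lem:moves}
There is $c(r)\geq1$ such that every member of $\A(J)$ is a product of $c(r)$ moves.
\end{lemma}

\begin{proof}
For distinct $a,b,b'$, the commutator of $I+e_{b'}e_b^\top$ and $I+te_be_a^\top$ is $I+te_{b'}e_a^\top$. By induction along a path, every elementary row addition in $\A(J)$ is a product of at most $4^r$ moves.

Now compute $x\mapsto Yx$ in place, treating the strong components $S$ of $J$ in reverse topological order. First replace $x_S$ with $Y_{SS}x_S$. By Gaussian elimination, this takes one diagonal matrix and boundedly many row additions within $S$. Then add the terms from the earlier strong components, whose coordinates are still unchanged. Pad the product with identity matrices.
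\end{proof}

\begin{lemma}\label{lem:thin}
Let $\varphi(i,j)\in\{0,\ldots,h\}$ be defined for $0\leq i<j\leq\ell$, and be monotone, in either direction, under inclusion of the intervals $[i,j]$. If $\ell\geq q^{h+1}$, there are indices $i_0<\cdots<i_q$ on all pairs of which $\varphi$ takes the same value.
\end{lemma}

\begin{proof}
Split an interval of length $q^{h+1}$ into $q$ equal parts. If some part has a different value from the whole, pass to that part and repeat. This happens at most $h$ times. At the end, the parts and the whole have the same value, and monotonicity gives the claim.
\end{proof}

To \emph{thin} a sequence with respect to $\varphi$ is to keep only these indices and renumber them as $0,\ldots,\ell$. After a fixed number of thinnings with bounded $h$, the new $\ell$ is as large as we wish, provided that the original one was large enough.

Call a labelled graph $U$ \emph{reducible} if $\Q(U)$ is the union of the sets $\Q(U')$ over its minors with fewer nodes. This finite union is closed. By \eqref{eq:minor}, it thus suffices to check that it contains every $T\Theta^{-1}T^\top$.

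For $R\subseteq V$, let $ne(R)$ be the set of nodes outside $R$ with a neighbor in $R$. Let $U^R$ be the subgraph induced by $R$, with the enlarged labels
\[
L_v\oplus\operatorname{span}\{e_u:u\in ne(R),\ u-v\},
\]
where the $e_u$ are new coordinate vectors. Its rank is at most $\dim L(R)+|ne(R)|$.

\begin{lemma}\label{lem:local}
If $U^R$ is reducible, then so is $U$.
\end{lemma}

\begin{proof}
Fix parameters $T,\Theta$ of $U$, and let $W=V\setminus R$. Set
\[
Q=\begin{pmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{pmatrix}
=\begin{pmatrix}T_R\\ \Theta_{WR}\end{pmatrix}\Theta_{RR}^{-1}\begin{pmatrix}T_R\\ \Theta_{WR}\end{pmatrix}^{\!\top}.
\]
Apart from zero rows and columns, $Q$ is in $\Q(U^R)$. Given that $\Theta_{RR}$ is positive definite, $\Theta$ is positive definite exactly when $\Theta_{WW}-Q_{22}$ is. Moreover,
\[
T\Theta^{-1}T^\top=Q_{11}+(T_W-Q_{12})(\Theta_{WW}-Q_{22})^{-1}(T_W-Q_{12})^\top .
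\]
By hypothesis, $Q$ is a limit of matrices produced by parameters of one smaller minor of $U^R$. Perform the same deletions and contractions in $U$. Together with $T_W$ and $\Theta_{WW}$, those parameters are eventually valid for the resulting minor of $U$. The last formula shows that the matrices they produce converge to $T\Theta^{-1}T^\top$.
\end{proof}

\begin{lemma}\label{lem:star}
If $U$ is irreducible and has rank at most $k$, then deleting $s$ nodes from it leaves at most $\binom{k+s+1}{2}$ components.
\end{lemma}

\begin{proof}
Let $R$ be the set of remaining nodes. A matrix produced by $U^R$ is a sum $\sum_KQ_K$ over its components, in a space of dimension at most $\binom{k+s+1}{2}$. If there are more terms than that, a linear dependence rewrites the sum as $\sum_Kc_KQ_K$ with all $c_K\geq0$ and some $c_K=0$. Multiply the columns of $T$ in each $K$ by $\sqrt{c_K}$. One component can then be deleted. So $U^R$ is reducible, contrary to Lemma \ref{lem:local}.
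\end{proof}

An \emph{$(r,q)$-ladder}, with $r\geq 1$, has the nodes $(a,j)$ for $1\leq a\leq r$ and $1\leq j\leq q$. It has the row edges $(a,j)-(a,j+1)$ and a connected graph on each column. A ladder that is a minor of $U$ is \emph{full} if there are a subspace $W$ and vectors $s_a\in L_{(a,1)}$, $s'_a\in L_{(a,q)}$ such that
\begin{itemize}
\item $W$ is contained in the sum of the labels of each column, and
\item $W$ and the vectors $s_a,s'_a$ together span the sum $L(V)$ of all the labels of $U$.
\end{itemize}

\begin{lemma}\label{lem:ladder}
There is $q(r,k)$ such that every labelled graph of rank at most $k$ with a full $(r,q)$-ladder minor, $q\geq q(r,k)$, is reducible.
\end{lemma}

\begin{proof}
Let $q_1=(kr+2)c(r)+1$, $q_0=(k+2)q_1$ and $q(r,k)=2^{r^2}q_0$. Some $q_0$ columns carry the same connected graph $J$. Contract the other columns into these along the rows, and delete the extra edges. This gives a full $(r,q_0)$-ladder $U'$ with fewer nodes than $U$. It suffices to show that $\Q(U')$ contains every positive semidefinite matrix with range in $L(V)$. Let $S$ and $S'$ be the matrices with columns $s_a$ and $s'_a$.

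\medskip\noindent{\bf Part 1.}
Let $\xi_0,\ldots,\xi_{k+1}$ be a centered regular Gaussian Markov chain in $\R^r$, and let $D_i:\R^r\to W$ be linear maps. We claim that $\Q(U')$ contains the covariance matrix of
\begin{equation}\label{eq:chain}
S\xi_0+S'\xi_{k+1}+\sum_{i=0}^{k+1}D_i\xi_i .
\end{equation}

Divide $U'$ into $k+2$ stretches of $q_1$ columns, numbered from 0. We arrange that each column $j$ of stretch $i$ takes the value $x_j=g_j\xi_i$, where $g_j$ is invertible and, within a stretch, $g_{j+1}g_j^{-1}$ is a move. Here each edge of $J$ counts in both directions, so $\A(J)$ contains all matrices. By Lemma \ref{lem:moves}, we may prescribe $g_j$ freely at $kr+3$ columns of each stretch, spaced $c(r)$ apart and including both ends.

The precision form of the Markov chain can be written as
\[
\sum_i\xi_i^\top P_i\xi_i+2\sum_i\xi_i^\top P'_i\xi_{i+1},
\]
with the $P_i$ symmetric. We use the prescribed columns as follows.
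\begin{itemize}
\item In the first and last columns of the ladder, take $g_j=I$. Their labels supply $S\xi_0+S'\xi_{k+1}$.
\item If stretch $i\leq k$ ends at column $j$, use a singular value decomposition to write $P'_i=g_j^\top\Delta g_{j+1}$ with $\Delta$ diagonal. The term $\xi_i^\top P'_i\xi_{i+1}=x_j^\top\Delta x_{j+1}$ is then carried by row edges.
\item In one inner column of stretch $i$, choose $g_j$ so that $\xi_i^\top P_i\xi_i$ is a diagonal form in $x_j$.
\item The other $kr$ columns supply $D_i\xi_i$. Column $j$ offers the space of maps $\sum_at_a\gamma_a$, where $t_a\in L_{(a,j)}$ and $\gamma_a$ is row $a$ of $g_j$. Suppose that the sum of the spaces offered so far misses some map into $W$. Then it misses $w\gamma$ for some $w\in W$ and some nonzero row vector $\gamma$. Write $w=\sum_at_a$ with the labels of the next prescribed column. Some $t_a\gamma$ is missed, and we choose $g_j$ with row $a$ equal to $\gamma$. The dimension of the sum grows, and it cannot exceed $kr$. So these columns offer every map into $W$.
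\end{itemize}

It remains to enforce $x_{j+1}=g_{j+1}g_j^{-1}x_j$ within the stretches. Each scalar equation involves only the two ends of a row edge, with one exception. A move $I+te_be_a^\top$ also requires
\[
x_{(b,j+1)}=x_{(b,j)}+tx_{(a,j)}.
\]
In that case, contract the edge $(a,j)-(a,j+1)$, whose ends are to be equal anyway. Both columns contain the edge $a-b$ of $J$, so the exceptional equation is now supported on a triangle.

In the contracted graph, the solutions of all these equations are parameterized bijectively by $(\xi_0,\ldots,\xi_{k+1})$. We have built a quadratic form that fits this graph and restricts to the precision form of the chain. The claim follows from Lemma \ref{lem:hard} and \eqref{eq:minor}.

\medskip\noindent{\bf Part 2.}
By fullness, every centered Gaussian vector in $L(V)$ can be written as $S\xi+S'\xi'+\omega$, where $(\xi,\xi',\omega)$ is jointly Gaussian and $\omega\in W$. As $\Q(U')$ is closed, we may perturb it so that $(\xi,\xi')$ is regular. By regression, we may represent its distribution as
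\[
\xi'=B\xi+\nu,\qquad \omega=D\xi+D'\xi'+\sum_{i=1}^kH_i\zeta_i .
\]
Here $\xi,\nu,\zeta_1,\ldots,\zeta_k$ are independent regular Gaussian vectors in $\R^r$, and $D,D',H_i$ map into $W$. For $\delta>0$, put
\[
\xi_0=\xi,\qquad \xi_i=\xi_{i-1}+\delta\zeta_i\quad(1\leq i\leq k),\qquad \xi_{k+1}=B\xi_k+\nu .
\]
This is a regular Markov chain. The vector
\[
(S+D)\xi_0+(S'+D')\xi_{k+1}+\delta^{-1}\sum_{i=1}^kH_i(\xi_i-\xi_{i-1})
\]
has the form \eqref{eq:chain}, and it converges in mean square to $S\xi+S'\xi'+\omega$ as $\delta\to0$.
\end{proof}

We next recall some graph theory. A \emph{separation} is a pair $(A,B)$ of node sets with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. A \emph{tangle} $\T$ of order $\theta$ contains one of $(A,B)$ and $(B,A)$ for each separation of order less than $\theta$, in such a way that no three subgraphs induced by first members cover the graph. The \emph{branch set} of a node of a minor is the connected set contracted to it. We use the following facts.
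\begin{itemize}
\item[T1.] For every $\theta$, a graph of sufficiently large tree-width has a tangle of order $\theta$ \cite[Section 5]{GMX}.
\item[T2.] Let $\tau(Z)$ be the least order of a separation $(A,B)\in\T$ with $Z\subseteq A$, or $\theta$ if there is none. Then $\tau$ is the rank function of a matroid on $V$ \cite[Section 12]{GMX}.
\item[T3.] Let $1\leq k\leq g$, and let $\theta$ be large enough in terms of $k$ and $g$. (a) There is a $g\times g$ grid minor such that no $(A,B)\in\T$ of order less than $g$ has all the branch sets of a row inside $A$. (b) If $|Z|=\tau(Z)=k$, there is a $g\times g$ grid minor in which each of the first $k$ branch sets of the first column contains a node of $Z$ \cite[1.1 and 1.2]{MSW}.
\item[T4.] For two matroids on a set $E$ with rank functions $\tau_1$ and $\tau_2$, the largest size of a common independent set is $\min_{I\subseteq E}(\tau_1(I)+\tau_2(E\setminus I))$ \cite{Edmonds}.
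\end{itemize}

\begin{lemma}\label{lem:tw}
There is $w(k)$ such that every irreducible labelled graph of rank at most $k$ has tree-width at most $w(k)$.
\end{lemma}

\begin{proof}
We use induction on $k$. A nonempty graph of rank 0 is reducible. Let $U$ be irreducible of rank $k\geq1$, and choose $g>\max\{q(k,k),\,w(k-1)+k\}$. If the tree-width of $U$ is large enough, T1 gives a tangle $\T$ of order greater than $g$ to which T3 applies.

Fix a basis of each label. Let $E$ be the set of pairs $(v,t)$ with $t$ in the basis of $L_v$. For $I\subseteq E$, let $\tau_1(I)$ be the value of $\tau$ on the nodes that occur in $I$, and let $\tau_2(I)$ be the dimension spanned by the vectors that occur in $I$. Both are matroid rank functions. By T4, there are two cases.

\begin{description}
\item[Case 1] There is a common independent set of size $k$. Its nodes form a set $Z$ with $|Z|=\tau(Z)=k$, and its vectors form a basis of $L(V)$. The first $k$ rows of the grid in T3(b) form a $(k,g)$-ladder. It is full, with these vectors as the $s_a$, with $s'_a=0$ and with $W=\{0\}$. This contradicts Lemma \ref{lem:ladder}.

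\item[Case 2] Some $I$ satisfies $\tau_1(I)+\tau_2(E\setminus I)<k$. Take $(A,B)\in\T$ of order $\tau_1(I)$ such that $A$ contains the nodes that occur in $I$. Let $R=B\setminus A$. Then $|ne(R)|\leq\tau_1(I)$ and $\dim L(R)\leq\tau_2(E\setminus I)$, so $U^R$ has rank less than $k$. By Lemma \ref{lem:local} and induction, its tree-width is at most $w(k-1)$.

In the grid of T3(a), at least $g-k$ rows and $g-k$ columns avoid $A\cap B$. Such a row is connected and not inside $A$, so it lies in $R$. Such a column meets these rows, so it lies in $R$ too. Hence $U^R$ has a $(g-k)\times(g-k)$ grid minor, and tree-width at least $g-k>w(k-1)$. This is again a contradiction.\qedhere
\end{description}
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:labelled}}]
Taking minors does not increase the rank. By induction on the number of nodes, it suffices to bound the size of an irreducible $U$ of rank at most $k$. Let $w=w(k)$ and $h=\binom{k+w+2}{2}$. By Lemma \ref{lem:star}, deleting at most $w+1$ nodes leaves at most $h$ components. Suppose that $U$ is very large in terms of $k$.

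\medskip\noindent{\bf Part 1: A long sequence of separations.}
We use the description of tree-width by elimination orderings. By Lemma \ref{lem:tw}, the nodes can be ordered so that $|ne(R_v)|\leq w$ for all $v$, where $R_v$ is the component containing $v$ in the subgraph induced by $v$ and the earlier nodes. Each component of $U$, and each component of $R_v\setminus v$, is of the form $R_u$. Both $U$ and $R_v\setminus v$ have at most $h$ components. Passing repeatedly to a largest one gives a long strictly decreasing sequence $R_0,R_1,\ldots$ of such sets. The separations
\[
(A_i,B_i)=(V\setminus R_i,\ R_i\cup ne(R_i))
\]
have order at most $w$, and satisfy $A_i\subsetneq A_{i+1}$ and $B_i\supseteq B_{i+1}$.

Thin the sequence with respect to the maximum number of disjoint paths between $A_i$ and $B_j$, counting single nodes as paths. Let $\kappa$ be the common value, and fix $\kappa$ disjoint paths from the first $A_i$ to the last $B_j$. By Menger's theorem, for each $i$ there is a separation $(A,B)$ of order $\kappa$ with $A_i\subseteq A$ and $B_{i+1}\subseteq B$. Replacing it with $(A\cap A_{i+1},B\cap B_i)$, we may assume that it lies between the $i$-th separation and the next.

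Replace the sequence with these new separations for even $i$, keeping the notation. It is still nested, with the $A_i$ strictly increasing. Each $S_i=A_i\cap B_i$ now consists of exactly one node of each path. Trim the paths so that they run from $S_0$ to $S_\ell$. The part of a path between $S_i$ and $S_j$ is exactly its intersection with $B_i\cap A_j$.

\medskip\noindent{\bf Part 2: Making the sequence uniform.}
Thin with respect to $|S_i\cap S_j|=|A_i\cap B_j|$. Then $S_i\cap S_j$ is the same set $Z$ for all $i<j$. If all $S_i$ were equal to $Z$, the sets $A_{i+1}\setminus A_i$ would be disjoint nonempty unions of components of $U\setminus Z$. This is impossible when $\ell>h$. So some path $P_1$ avoids $Z$.

Let $K_{ij}$ be the component that meets $P_1$ in the subgraph induced by $(B_i\cap A_j)\setminus Z$. It grows with the interval $[i,j]$. Thin with respect to the sum of three quantities: the number of paths that meet $K_{ij}$, the dimension of $L(K_{ij})$, and the number of nodes of $Z$ adjacent to $K_{ij}$. Then all the $K_{ij}$ meet the same paths $P_1,\ldots,P_r$, have the same label sum $L_*$, and have the same set $Z_*$ of neighbors in $Z$. After each thinning, we trim the paths again.

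\medskip\noindent{\bf Part 3: A full ladder.}
Let $R=K_{0\ell}\setminus(S_0\cup S_\ell)$. Then $ne(R)$ consists of $Z_*$ and the $2r$ ends of $P_1,\ldots,P_r$. Hence $U^R$ has rank at most $k+2w$. Its label sum is spanned by $W=L_*\oplus\R^{Z_*}$ and the vectors $e_u$ of these ends.

The sets $K_{12},K_{34},\ldots$, with indices below $\ell$, are disjoint connected subsets of $R$. In $U^R$, the label sum of each contains $W$. Partition each of them into $r$ connected sets, one containing its part of each $P_a$, and contract these sets. This gives connected columns. Contract the other nodes of the paths in $R$ into the columns along the paths, and delete everything else.

The result is a ladder. The label of the first node of row $a$ contains the vector $e_u$ of the first end of $P_a$, and likewise for the last node. So the ladder is full in $U^R$. For large $\ell$, Lemmas \ref{lem:ladder} and \ref{lem:local} show that $U$ is reducible, a contradiction.
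\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:marked}}]
Give each observed node a new deterministic child, and observe that child instead. The marginal model does not change, since it is closed and invariant under rescaling of the variables. We may thus restrict attention to marked CGs whose observed nodes are childless deterministic singleton components.

A \emph{minor} of such a graph is obtained by deleting edges or hidden nodes, contracting undirected edges, or declaring noisy components deterministic. A contracted node inherits all arrows, and the pieces of a component inherit its mark. The marginal model of a minor is contained in that of the graph. Indeed, $\Lambda\Gamma$ is nilpotent, so the covariance matrix in \eqref{eq:marked} is a polynomial in $\Lambda$ and $\Gamma$, and Lemma \ref{lem:hard} handles contractions. For the marks, multiply $\Lambda_{KK}$ by $c>0$ and divide the rows of $\Gamma$ in $K$ by $c$. This multiplies the covariance of $\eta_K$ by $c$ and changes nothing else, and we may let $c\to0$.

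The size of a marked CG is the sum of its numbers of nodes, edges and noisy nodes. Call $G$ \emph{reducible} if $\M(G)$ is a union of marginal models of graphs of smaller size. This is the case if, for a dense set of parameters, the covariance matrix $\Sigma$ of $X_O$ lies in the marginal model of some proper minor. By induction on size, it suffices to bound the number of nodes of an irreducible $G$. Fix an ordering of its components in which all arrows point forward.

\medskip\noindent{\bf Part 1: Few noisy components.}
The matrix $\Sigma$ is a sum of one term for each noisy component. As just seen, these terms can be rescaled separately. The linear dependence argument of Lemma \ref{lem:star} shows that there are at most $d=\binom{n+1}{2}$ noisy components.

\medskip\noindent{\bf Part 2: Small components.}
Let $K$ be a hidden component, and let $p$ be the number of noisy nodes in earlier components. We claim that $|K|\leq f(n+p)$.

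Fix parameters, and let $\xi\in\R^p$ be the noise of those earlier nodes. Each parent $u$ of a node in $K$ satisfies $X_u=\phi_u^\top\xi$ for some $\phi_u\in\R^p$. For each child $u$ of a node in $K$, let $\sigma_u=((I-\Lambda\Gamma)^{-1}\Lambda)_{Ou}\in\R^n$. These vectors do not depend on $\Lambda_{KK}$ or on the arrows incident with $K$. Label each $v\in K$ with
\[
\operatorname{span}\{\sigma_u:v\to u\}\oplus\operatorname{span}\{\phi_u:u\to v\}\subseteq\R^n\oplus\R^p .
\]
Let $T$ and $\Phi$ have the columns $\sum_{u}\Gamma_{uv}\sigma_u$ and $\sum_u\Gamma_{vu}\phi_u$ for $v\in K$. As the coefficients of the arrows at $v$ vary, this pair of columns ranges over the label of $v$. We have
\[
X_O=Y_0+T\Lambda_{KK}\Phi^\top\xi+T\eta_K,
\]
where $Y_0$ is the value of $X_O$ when $X_K$ is set to zero, and $\eta_K$ is independent of $(Y_0,\xi)$. With the other parameters fixed, $\Sigma$ is therefore a continuous function of
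\[
\begin{pmatrix}T\\ \Phi\end{pmatrix}\Lambda_{KK}\begin{pmatrix}T\\ \Phi\end{pmatrix}^{\!\top}\in\Q(K).
\]
The function is the same after deletions and contractions inside $K$. If $|K|>f(n+p)$, Theorem \ref{the:labelled} thus places $\Sigma$ in the marginal model of a proper minor. This proves the claim.

Define $p_0=0$ and $p_{j+1}=p_j+f(n+p_j)$. Applying the claim to the noisy components in order shows that there are at most $p_d$ noisy nodes. Then every hidden component has at most $f(n+p_d)$ nodes.

\medskip\noindent{\bf Part 3: Small cuts.}
Cut the ordering between two consecutive components. The matrix that expresses $X_O$ in terms of the noise has at most $w=np_d$ entries. It is an affine function of the coefficients of the arrows that cross the cut, since each term of $\sum_j(\Lambda\Gamma)^j$ uses at most one of them. If there were more than $w$ such arrows, we could move along a line on which this function is constant until a coefficient vanishes. So at most $w$ arrows cross each cut.

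Moreover, every hidden deterministic component is incident with at least three arrows. If it has no incoming or no outgoing arrow, it can be deleted. If it has exactly one of each, it transmits an arbitrary multiple of its parent to its child, and can be replaced with one arrow between them.

\medskip\noindent{\bf Part 4: Few components.}
Suppose that $G$ is very large in terms of $n$. By Parts 1 and 2, the ordering has a long run $K_1,\ldots,K_\ell$ of consecutive hidden deterministic components. At each of the $\ell+1$ cuts before, between and after them, subdivide every crossing arrow with a new deterministic node. This does not change the model. We fix $\Theta_{vv}=1$ at the new nodes. Let $S_i$ be the set of new nodes at cut $i$, so that $|S_i|\leq w$. Let $D_{ij}$ be the part of the graph from $S_i$ to $S_j$. In directed paths, an undirected edge may be used in either direction.

Thin the cuts with respect to the maximum number of disjoint directed paths from $S_i$ to $S_j$. Let $r$ be the common value, and fix such paths $P_1,\ldots,P_r$ through the whole run. A \emph{bridge} from $a$ to $b\neq a$ is a directed path from $P_a$ to $P_b$ with no inner node on any of the $r$ paths. Thin again, with respect to the number of pairs $(a,b)$ that have a bridge in $D_{ij}$. Then all the $D_{ij}$ have the same set $J$ of such pairs. We may assume that $\ell\geq c(r)+3$.

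Let $\Omega$ be the inverse of the submatrix of $\Theta-\Gamma$ indexed by $D_{0\ell}$. The run affects $\Sigma$ only through its transfer matrix $\Omega_{S_\ell S_0}$. Every principal submatrix of $\Theta-\Gamma$ is invertible, being block triangular with positive definite diagonal blocks. We need two facts.
\begin{itemize}
\item[(i)] $\Omega_{vu}=0$ unless there is a directed path from $u$ to $v$. This holds because the inverse of a matrix is a polynomial in it.
\item[(ii)] If $C$ meets every directed path from $A$ to $B$, then $\Omega_{BA}=\Omega_{BC}\Omega_{CC}^{-1}\Omega_{CA}$. Indeed, $\Omega-\Omega_{\cdot C}\Omega_{CC}^{-1}\Omega_{C\cdot}$ is the inverse computed with $C$ deleted and padded with zeros, and (i) applies to it.
\end{itemize}

By Menger's theorem, there are a set $C$ that meets all directed paths from $S_0$ to $S_1$ and a set $C'$ that meets all directed paths from $S_{\ell-1}$ to $S_\ell$, each consisting of one node of every $P_a$. They lie in $D_{01}$ and $D_{\ell-1,\ell}$, respectively. By (ii),
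\[
\Omega_{S_\ell S_0}=\bigl(\Omega_{S_\ell C'}\Omega_{C'C'}^{-1}\bigr)\,\Omega_{C'C}\,\bigl(\Omega_{CC}^{-1}\Omega_{CS_0}\bigr),
\qquad
\Omega_{C'C}=\Omega_{C'S_{\ell-1}}\,\Xi\;\Omega_{S_1C},
\]
where $\Xi$ is the transfer matrix of the middle part $D_{1,\ell-1}$. In both products, the outer factors do not depend on the parameters of the middle part. So we may change those parameters in any way that preserves $\Omega_{C'C}$.

Let $Z\subseteq S_1$ and $Z'\subseteq S_{\ell-1}$ be the nodes on the paths. Index $C,C',Z,Z'$ by the paths. By (i), the matrices $\Omega_{C'C}$, $\Omega_{ZC}$ and $\Omega_{C'Z'}$ lie in $\A(J)$. The last two are diagonal and invertible when exactly the edges of $P_1,\ldots,P_r$ have nonzero parameters. Their determinants are rational functions, so they are invertible for a dense set of parameters. For such parameters, let
\[
Y=\Omega_{C'Z'}^{-1}\,\Omega_{C'C}\,\Omega_{ZC}^{-1}\in\A(J).
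\]
Replacing $\Xi$ with $Y$, placed in the rows $Z'$ and the columns $Z$ and padded with zeros, preserves $\Omega_{C'C}$.

By Lemma \ref{lem:moves}, $Y$ is a product of $c(r)$ moves. Each block $D_{i,i+1}$ of the middle part can perform any one move on the $r$ paths, at least in the limit. For a diagonal move, keep only the paths and contract their undirected edges. For $I+te_be_a^\top$ with $t\neq0$, keep also one bridge from $a$ to $b$ in the block. There are two cases.
\begin{description}
\item[Case 1] The bridge contains an arrow. Contract all undirected edges. Give the paths coefficient 1 and the bridge coefficient $t$.
\item[Case 2] The bridge is undirected. Contract all undirected edges except one edge of the bridge. This leaves a component with two nodes, one on $P_a$ and one on $P_b$. With the arrows into and out of it, it realizes on the coordinates $(a,b)$ the matrix
\[
\begin{pmatrix}1&0\\0&t/s\end{pmatrix}
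\begin{pmatrix}1&s\\s&1\end{pmatrix}
\begin{pmatrix}1&0\\0&s/t\end{pmatrix}
=\begin{pmatrix}1&s^2/t\\t&1\end{pmatrix},\qquad 0<s<1.
\]
Let $s\to0$.
\end{description}

At least one block of the middle part is left over. In every such block, keep only the paths and perform the identity. Such a block contains an original component $K$, which has at least three arrows. Each $P_a$ uses at most two of them. So either some arrow at $K$ is on none of the paths, or $K$ meets two paths and, being connected, has an undirected edge on none of them. In both cases, an edge $e$ of $G$ is not used. Thus $\Sigma\in\M(G\setminus e)$ for a dense set of parameters, which contradicts irreducibility.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:finite}}]
There are finitely many marked CGs with at most $F(n)$ nodes, and hence finitely many unions of their marginal models. This proves (1). For (2), choose for each of the three kinds of graph one representative of each of its models. For (3), each model is semialgebraic by the Tarski--Seidenberg theorem. Collect the polynomials in one description of each.
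\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:infinite}}]
Let $p=3m$, and read indices modulo $p$. Let $\gamma_j$ be the coefficient of the arrow out of $v_j$, and let $\Psi$ be the covariance matrix of the variables $\gamma_jX_{v_j}$. It is positive semidefinite, and its off-diagonal entries vanish outside the cycle. Consecutive nodes of the cycle have different children, so
\[
\Sigma_{12}+\Sigma_{23}+\Sigma_{31}=\sum_j\Psi_{j,j+1},\qquad \operatorname{tr}\Sigma\geq\operatorname{tr}\Psi .
\]
Let $\alpha=\pi-\pi/p$ and $z_j=e^{\mathrm{i}j\alpha}$. Since $p$ is odd, $z_{j+p}=z_j$. Therefore,
\[
0\leq z^*\Psi z=\operatorname{tr}\Psi-2\cos(\pi/p)\sum_j\Psi_{j,j+1}.
\]
It follows that every $\Sigma\in\M(G_m)$ satisfies
\[
2\cos(\pi/p)\,(\Sigma_{12}+\Sigma_{23}+\Sigma_{31})\leq\operatorname{tr}\Sigma .
\]
This proves the ``only if'' part.

For the converse, let $A$ be the adjacency matrix of the cycle. Its least eigenvalue is $-2\cos(\pi/p)$. If $0\leq\rho<1/(2\cos(\pi/p))$, then $(I+\rho A)/m$ is positive definite. Take it as the covariance matrix of the hidden nodes, set all $\gamma_j=1$, and let the error variances of the observed nodes tend to zero. Each observed node has $m$ parents, and the parents of any two observed nodes are joined by $m$ edges. So $\Sigma$ tends to the required matrix. The extreme value of $\rho$ follows by closure.
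\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:algebraic}}]
Let $v$ be an end of a bidirected edge, and let $K$ be its component. Suppose that $\Theta=(\Lambda_{KK})^{-1}$ fits $K$. If we change $\Lambda_{vv}$ while keeping $\Lambda_{KK}$ positive definite, then $\Theta$ changes by a multiple of $\Theta_{Kv}\Theta_{vK}$, by the Sherman--Morrison formula. This matrix is supported on $v$ and its neighbors, which form a complete set by C3. So the new inverse still fits $K$.

Absorb the new parents in $\widehat G$ into the errors of their children. The errors then have covariance matrix
\begin{equation}\label{eq:hat}
\Lambda'+\sum_{u\leftrightarrow v}y_{uv}y_{uv}^\top ,
\end{equation}
where $(\Lambda')^{-1}$ is positive definite and fits $G$, and $y_{uv}$ is any vector supported on $\{u,v\}$. By C2, the sum changes the blocks of the components only at diagonal entries of the kind just considered. So \eqref{eq:hat} is a valid error covariance matrix for $G$, and $\M(\widehat G)\subseteq\M(G)$.

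Conversely, let $\Lambda$ be an error covariance matrix for $G$ that is close to the identity. Set
\[
y_{uv}=|\Lambda_{uv}|^{1/2}\bigl(e_u+\operatorname{sign}(\Lambda_{uv})e_v\bigr),\qquad
\Lambda'=\Lambda-\sum_{u\leftrightarrow v}y_{uv}y_{uv}^\top .
\]
Then $\Lambda'$ is positive definite and block diagonal, and its inverse fits $G$ by the first paragraph. So $\Lambda$ has the form \eqref{eq:hat}.

The covariance matrix of $X_O$ under $G$ is a rational function of the free entries of $\Gamma$, those of the matrices $(\Lambda_{KK})^{-1}$, and the entries $\Lambda_{uv}$ with $u\leftrightarrow v$. We have shown that it lies in $\M(\widehat G)$ on a nonempty open set of these parameters. A polynomial that vanishes on $\M(\widehat G)$ therefore vanishes for all parameters, and hence on $\M(G)$. The last statement of the theorem follows from Corollary \ref{cor:finite}.
\end{proof}

\end{document}
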